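# On the dynamics of the Wasserstein flow of two positive definite operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which dynamical systems occur inside the flow whose rest point is the Wasserstein mean of two positive definite operators. For matrices this is the gradient flow of a strictly convex function, and every orbit converges. We construct a single pair of operators whose flow contains, up to a constant change of speed, precisely those flows on compact metric spaces that have at most one rest point and no arbitrarily short periodic orbits. For any prescribed $p>2$, the pair can be chosen so that all these systems lie arbitrarily near the mean in the Schatten $p$-norm. This is impossible for $p=2$ and for commuting operators. A generic orbit accumulates strongly on all of the systems. We also show that the no-dice theorem and the strong law of large numbers recently stated for the operator Wasserstein mean fail for a measure with two atoms, although its mean is unique and explicit.

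## 1. Introduction

Many multivariable means of positive operators are defined by a nonlinear equation and computed by a dynamical system that has the solution as its rest point. The model is the Karcher mean, introduced for matrices by Moakher [19] and by Bhatia and Holbrook [4], and for operators by Lawson and Lim [15]. For matrices, Sturm's law of large numbers [21] recovers it from a random walk, and Holbrook's no-dice theorem [10] from a cyclic one. Lim and Pálfia [17] reached the operator case by means of a semigroup that contracts the Thompson metric exponentially; see [16] for more general means. In this theory, passing from matrices to operators does not change the long-time behaviour.

The Wasserstein mean of matrices $A_1,\dots,A_m$ with positive weights $w_j$ of sum one is the covariance of the Wasserstein barycenter of the corresponding Gaussians [2, 5]. It is the positive definite solution of
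$$\Phi(X):=I-\sum_{j=1}^m w_j\,(A_j\#X^{-1})=0,$$
where $\#$ is the geometric mean. Descent methods for it converge at rates independent of the dimension [1, 3]. For two operators $A,B$ with weights $(1-w,w)$, the equation has exactly one solution on any Hilbert space [11], namely
$$A\diamond_w B=\big[(1-w)I+w(A^{-1}\#B)\big]\,A\,\big[(1-w)I+w(A^{-1}\#B)\big].\tag{1.1}$$

Kim, Mer and Pálfia [13] recently studied the operator case through the equation
$$X'(t)=-\Phi(X(t)),\tag{1.2}$$
which we call the *Wasserstein flow*. They observe that $D\Phi(X)$ is strictly positive on Hilbert–Schmidt operators, and transfer this to bounded operators by the spectral inclusion [13, (3.5)]. From it they derive exponential contraction of the flow, a no-dice theorem and a strong law of large numbers.

Such an inclusion is not a general fact. Magajna [18] showed that a map $Z\mapsto\sum_k C_kZC_k$ with positive $C_k$ can have any complex eigenvalue on the bounded operators; see also Shulman and Turowska [20]. His examples do not concern the particular operator $D\Phi$, and they say nothing about the nonlinear flow.

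We therefore ask: *which dynamical systems occur inside the Wasserstein flow of two operators?* There are two obstructions. The flow has only one rest point, and a Lipschitz vector field has no very short periodic orbits. Our main result, Theorem 4.4, is that for one fixed pair $A,B$ there are no others. In particular, every flow without rest points on a compact metric space occurs after a constant change of speed, and every homeomorphism of a compact metric space occurs in one time-$\tau$ map. The Schatten exponent is sharp by Corollary 2.4, and noncommutativity is necessary by Theorem 2.6.

The proof has three steps. We first produce an interval of imaginary eigenvalues of $D\Phi$ at the mean, with eigenvectors in a Schatten class of exponent $2<p\le4$. We then encode an arbitrary flow in the linearized equation. This step combines two known ideas: eigenvector fields as a source of linear chaos (Desch, Schappacher and Webb [7]; see also Feldman [8]), and embeddings of flows in band-limited functions (Gutman and Jin [9]; Jin, Qiao and Tu [12]). The last step turns linear solutions into exact nonlinear ones. The quadratic error is Hilbert–Schmidt, so the positivity found in [13] absorbs it. This splitting is modelled on that of Da Prato and Debussche [6]. For universality questions about other equations, see [22].

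Finally, we show that a strongly generic orbit does not converge even weakly, that for matrices there is no dimension-free convergence in operator norm, and that [13, Theorems 4.18 and 5.3] fail for two operators. We do not use the existence and uniqueness statement of [13] for three or more operators.

## 2. The Wasserstein flow and Hilbert–Schmidt perturbations

Hilbert spaces are complex and separable. We write $\mathbb P$ for the cone of positive invertible operators, $L^q$ for the Schatten class with norm $\|\cdot\|_q$, and $S^q$ for its self-adjoint part. We put $L^\infty=B(\mathcal H)$, with norm $\|\cdot\|$.

Fix an order interval $\mathbb T=[\alpha I,\beta I]$, with $0<\alpha<\beta$, that contains all the $A_j$. Set
$$\Psi_A(X)=I-A\#X^{-1},\qquad\text{so that}\qquad \Phi=\sum_j w_j\Psi_{A_j}.$$
Recall that $A\#X^{-1}$ is the unique $T\in\mathbb P$ with $TXT=A$. For $A\in\mathbb T$, monotonicity of $\#$ gives
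$$\sqrt\alpha\,X^{-1/2}\le A\#X^{-1}\le\sqrt\beta\,X^{-1/2}.\tag{2.1}$$

**Lemma 2.1.** *Let $X,Y,S,T\in\mathbb P$. The map $\mathcal M(Z)=XZS^{-1}+T^{-1}ZY$ is invertible on every $L^q$, $1\le q\le\infty$. The norm of its inverse is bounded in terms of the norms of the four operators and of their inverses. On $L^2$, the map $\mathcal M$ is positive.*

*Proof.* The equation $\mathcal M(Z)=H$ is the Sylvester equation $TXZ+ZYS=THS$. The operators $TX$ and $YS$ are similar, through $X^{1/2}$ and $Y^{1/2}$, to $X^{1/2}TX^{1/2}$ and $Y^{1/2}SY^{1/2}$, which lie in $\mathbb P$. Hence the unique solution is
$$Z=\int_0^\infty e^{-uTX}\,THS\,e^{-uYS}\,du,$$
and the bound follows. On $L^2$, each term of $\mathcal M$ is a product of two commuting positive operators. ∎

For $A,X,Y\in\mathbb T$, let $\mathcal D_A(X,Y)$ be the inverse of this map with $T=A\#X^{-1}$ and $S=A\#Y^{-1}$.

**Lemma 2.2.** *There are constants $0<c\le K$, depending only on $\alpha$ and $\beta$, such that the following hold for $A,X,Y\in\mathbb T$.*

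1. *$\Psi_A(X)-\Psi_A(Y)=\mathcal D_A(X,Y)(X-Y)$.*
2. *On every $L^q$, the operator $\mathcal D_A(X,Y)$ has norm at most $K$ and is a Lipschitz function of $(X,Y)$ for the operator norm. On $L^2$ we have $c\le\mathcal D_A(X,Y)\le K$.*
3. *$D\Psi_A(Y)=\mathcal D_A(Y,Y)$. If $H=X-Y\in S^4$, then*
$$\|\Psi_A(Y+H)-\Psi_A(Y)-D\Psi_A(Y)H\|_2\le K\|H\|_4^2,$$
*and this remainder is a continuous $L^2$-valued function of $H\in S^4$.*

*Proof.* Put $Z=S-T=\Psi_A(X)-\Psi_A(Y)$. The identity $TXT=SYS$ can be rewritten as $TXZ+ZYS=T(X-Y)S$, which is (1).

Lemma 2.1 and (2.1) give the bounds in (2). By (1), $T$ and $S$ are Lipschitz functions of $X$ and $Y$. Hence so are $\mathcal M$ and its inverse.

Since $T^{-1}-S^{-1}=T^{-1}ZS^{-1}$, we have
$$Z-\mathcal D_A(Y,Y)H=-\mathcal D_A(Y,Y)\big(HZS^{-1}+T^{-1}ZS^{-1}ZY\big).$$
Now $\|Z\|_q\le K\|H\|_q$. Taking $q=\infty$ identifies the derivative. Taking $q=4$ and using Hölder's inequality gives the rest of (3), after enlarging $K$. ∎

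We always regard $D\Psi_A(Y)$ as the complex-linear map $\mathcal D_A(Y,Y)$. It commutes with taking adjoints. The first part of the next lemma is essentially [13, Lemma 4.9].

**Lemma 2.3.**

1. *For $A\in\mathbb T$ and $0<h\le2\alpha$, the map $X\mapsto X-h\Psi_A(X)$ sends $\mathbb T$ into itself. The equation (1.2) generates a semigroup $(\phi_t)_{t\ge0}$ of injective norm-continuous maps of $\mathbb T$.*
2. *Let $V:[0,\infty)\to\mathbb T$ be a $C^1$ curve such that $E=V'+\Phi(V)$ is continuous in $L^2$, with $\|E(t)\|_2\le\delta$. If $X\in\mathbb T$ and $X-V(0)\in S^2$, then*
$$\|\phi_t(X)-V(t)\|_2\le e^{-ct}\|X-V(0)\|_2+\delta/c.$$

*Proof.* For $x\in[\alpha,\beta]$ and $\gamma\in\{\alpha,\beta\}$,
$$x+h\big(\sqrt{\gamma/x}-1\big)-\gamma=(x-\gamma)\Big(1-\frac{h}{\sqrt x(\sqrt x+\sqrt\gamma)}\Big),$$
and the last factor is nonnegative. With (2.1), this proves the first claim. The field $\Phi$ is bounded and Lipschitz on $\mathbb T$. Hence the Euler approximations $(\mathrm{id}-\frac tn\Phi)^n$ converge uniformly to the solution map, which therefore preserves $\mathbb T$. Continuity and injectivity follow from Grönwall's inequality.

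For (2), the difference $U=\phi_t(X)-V(t)$ solves
$$U'=-\mathcal D(t)U-E,\qquad \mathcal D(t)=\sum_jw_j\mathcal D_{A_j}(\phi_t(X),V(t)).$$
The solution of this linear equation in $L^2$ also solves it in $L^\infty$, so it equals $U$. Since $\mathcal D(t)\ge c$ on $L^2$, variation of constants gives the estimate. ∎

As $\mathbb T$ can be enlarged at will, $\phi_t$ is defined on all of $\mathbb P$.

**Corollary 2.4.** *If $X,Y\in\mathbb T$ and $X-Y\in S^2$, then $\|\phi_t(X)-\phi_t(Y)\|_2\le e^{-ct}\|X-Y\|_2$. In particular, if $\Phi(\Omega)=0$, then every orbit starting in $\Omega+S^2$ converges exponentially to $\Omega$.*

For completeness we prove the uniqueness result of [11].

**Lemma 2.5.** *If $m=2$, then $\Phi$ has at most one zero in $\mathbb P$.*

*Proof.* Let $X,Y$ be zeros, and put $T_j=w_j(A_j\#X^{-1})$ and $S_j=w_j(A_j\#Y^{-1})$. Then $Z:=S_1-T_1=T_2-S_2$, and Lemma 2.2(1) gives
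$$XZS_1^{-1}+T_1^{-1}ZY=X-Y=-XZS_2^{-1}-T_2^{-1}ZY.$$
Thus $XZ(S_1^{-1}+S_2^{-1})+(T_1^{-1}+T_2^{-1})ZY=0$. By Lemma 2.1, $Z=0$, and so $X=Y$. ∎

The next theorem is a nonlinear counterpart of [20, Corollary 4.3]. The starting point is not required to commute with the data.

**Theorem 2.6.** *Suppose that $A_1,\dots,A_m$ commute, and let $\Omega=(\sum_jw_jA_j^{1/2})^2$. Then $\phi_t(X)\to\Omega$ exponentially in norm for every $X\in\mathbb P$.*

*Proof.* We may assume $X\in\mathbb T$. Clearly $\Phi(\Omega)=0$. For $y\in\mathbb R^m$ set
$$a_j(y)=\tfrac{\alpha+\beta}2+\tfrac{\beta-\alpha}2\cos y_j,\qquad g=\sum_jw_ja_j^{1/2}.$$
Choose commuting self-adjoint operators $H=(H_1,\dots,H_m)$ with $A_j=a_j(H)$.

A smooth periodic $B(\mathcal H)$-valued function $f(y)=\sum_{k\in\mathbb Z^m}f_ke^{ik\cdot y}$ acts on $B(\mathcal H)$ by $\pi(f)Z=\sum_kf_kZe^{ik\cdot H}$. The map $\pi$ is a unital homomorphism, and
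$$\|\pi(f)\|\le\sum_k\|f_k\|\le C\|f\|_{C^{m+1}}.$$
Write $X_t=\phi_t(X)$ and define
$$M_j(t,y)=g\,a_j^{-1/2}X_t+g^2\,(A_j\#X_t^{-1})^{-1}.$$
Then $\mathcal D_{A_j}(X_t,\Omega)=\pi(M_j(t,\cdot)^{-1})$. Hence $X_t-\Omega=\pi(V(t,\cdot))(X-\Omega)$, where
$$\partial_tV=-\Big(\sum_jw_jM_j^{-1}\Big)V,\qquad V(0,y)=I.$$
The operator $\sum_jw_jM_j^{-1}$ is bounded below by a constant $c'>0$, and each of its $y$-derivatives is bounded uniformly in $t$. By variation of constants and induction, the $y$-derivatives of $V$ of order $l$ are $O((1+t)^le^{-c't})$. Take $l\le m+1$. ∎

## 3. Imaginary eigenvalues of the derivative at the mean

Fix $2<p\le4$. Call a bounded operator $\mathcal U$ on a Banach space *properly right invertible* if it has a bounded right inverse but is not invertible. Equivalently, $\mathcal U\mathcal R$ is invertible for some bounded non-invertible $\mathcal R$. The second description shows that the property is open in the operator norm. It is also preserved under multiplication by invertible operators.

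We begin with a map having many positive coefficients. Magajna's eigenvectors [18] are not compact, whereas we need them in $L^p$; compare [20, Problem 4.1].

**Lemma 3.1.** *On an infinite-dimensional Hilbert space $\mathcal H_0$ there are positive semidefinite operators $C_1,\dots,C_n$, with $\sum_kC_k=\kappa I$ and $\kappa>0$, such that $\Lambda+i$ is properly right invertible on $L^p$, where $\Lambda(W)=\sum_kC_kWC_k$.*

*Proof.* Choose $N\ge2$ with $N^{1/p-1/2}\le1/6$, and put $\gamma=N^{-1/4}$. Let $V_1,\dots,V_N$ be isometries whose range projections $Q_j=V_jV_j^*$ have sum $I$. For $1\le j\le N$ and $\zeta^3=1$, set
$$C_{j,\zeta}=3^{-1/2}(V_j+\zeta\gamma I)(V_j+\zeta\gamma I)^*=3^{-1/2}\big(Q_j+\gamma^2I+\gamma\bar\zeta V_j+\gamma\zeta V_j^*\big).$$
These operators have sum $\sqrt3\,(1+N\gamma^2)I$. Summing over $\zeta$ removes all terms containing $\zeta^{\pm1}$ or $\zeta^{\pm2}$. Since $N\gamma^4=1$, we obtain
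$$\Lambda(W)=\sum_jQ_jWQ_j+(1+2\gamma^2)W+\gamma^2\sum_j\big(V_jWV_j^*+V_j^*WV_j\big).$$

Let $\mathcal R(W)=\gamma^2\sum_jV_jWV_j^*$. This operator is unitarily equivalent to a direct sum of $N$ copies of $\gamma^2W$. So $\mathcal R$ has norm $N^{1/p-1/2}\le1/6$ on $L^p$. Its range commutes with $Q_1$, so it is not surjective. From $V_j^*V_l=\delta_{jl}I$ we get
$$(\Lambda+i)\mathcal R=\mathrm{id}+(2+2\gamma^2+i)\mathcal R+\mathcal R^2.$$
The right side is invertible, because $|2+2\gamma^2+i|<5$ and $\frac56+\frac1{36}<1$. ∎

We now reduce the number of terms to two by passing to an inverse.

**Lemma 3.2.** *On $\mathcal H_1=\mathcal H_0^n$ there are $E,F\in\mathbb P$ such that, for some $\rho>0$, the map $\mathcal N-i\rho$ is properly right invertible on $L^p$, where*
$$\mathcal N(W)=EWF+FWE.$$

*Proof.* Let $e_1,\dots,e_n$ be the coordinate projections of $\mathcal H_1$. The map $Jx=\kappa^{-1/2}(C_k^{1/2}x)_k$ is an isometry from $\mathcal H_0$ into $\mathcal H_1$. The projection $Q=JJ^*$ satisfies $Qe_kQ=\kappa^{-1}JC_kJ^*$. For $\delta>0$ put
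$$G=Q+\delta I,\qquad \Delta=\sum_k\delta^ke_k,\qquad E=G^{-1}\Delta G^{-1},\qquad F=G^{-1}\Delta^{-1}G^{-1}.$$
The map $W\mapsto\Delta W\Delta^{-1}+\Delta^{-1}W\Delta$ multiplies the block $e_kWe_l$ by $\delta^{k-l}+\delta^{l-k}$. Therefore
$$\mathcal N^{-1}(W)=\sum_{k,l}\frac{(Ge_kG)\,W\,(Ge_lG)}{\delta^{k-l}+\delta^{l-k}}.$$
Let $\rho=2\kappa^2$. As $\delta\to0$, the map $\rho\mathcal N^{-1}$ converges in norm to
$$\widetilde\Lambda(W)=J\Lambda(J^*WJ)J^*.$$
This limit is the direct sum of a copy of $\Lambda$ on $QL^pQ$ and of $0$ on $\{W:QWQ=0\}$. Hence $\widetilde\Lambda+i$ is properly right invertible, and so is $\rho\mathcal N^{-1}+i$ for small $\delta$. Multiply by $-i\mathcal N$. ∎

On $\mathcal H_2=\mathcal H_1\oplus\mathcal H_1$, let $\mathcal E_0\subset L^\infty$ be the space of block diagonal operators. Let $\mathcal E_1\subset L^p$ be the space of operators supported in the upper right block. Both spaces are invariant under $D\Psi_A(Y)$ whenever $A$ and $Y$ are block diagonal.

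**Theorem 3.3.** *Let $w_1,w_2>0$ have sum one. There are block diagonal $A_1,A_2\in\mathbb P$ on $\mathcal H_2$, with block diagonal mean $\Omega$, and numbers $\lambda_0>0$ and $0<\theta<1/3$, such that the following hold for $\mathcal L=D\Phi(\Omega)$.*

1. *$\mathcal L-i\lambda_0$ is properly right invertible on $\mathcal E_1$.*
2. *$D\Psi_{A_1}(\Omega)$ and $D\Psi_{A_2}(\Omega)$ have norm at most $\theta/2$ on $\mathcal E_1$.*
3. *The spectrum of $\mathcal L$ on $\mathcal E_0$ lies in $\{\operatorname{Re}z>3\theta\}$.*

*Proof.* Take $E,F$ from Lemma 3.2. For $0<\varepsilon<\|F\|^{-1}$ define
$$\Omega=E^{-1}\oplus E^{-1},\qquad P_1=(I-\varepsilon F)\oplus\varepsilon F,\qquad P_2=I-P_1,\qquad A_j=w_j^{-2}P_j\Omega P_j.$$
Then $A_j\#\Omega^{-1}=P_j/w_j$, so $\Phi(\Omega)=0$. By Lemma 2.2,
$$w_jD\Psi_{A_j}(\Omega)=\mathcal M_j^{-1},\qquad \mathcal M_j(Z)=\Omega ZP_j^{-1}+P_j^{-1}Z\Omega.$$
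On the upper right block,
$$\begin{aligned}\varepsilon\mathcal M_1(W)&=E^{-1}WF^{-1}+\varepsilon(I-\varepsilon F)^{-1}WE^{-1},\\ \varepsilon\mathcal M_2(W)&=F^{-1}WE^{-1}+\varepsilon E^{-1}W(I-\varepsilon F)^{-1}.\end{aligned}$$
As $\varepsilon\to0$, it follows that $\varepsilon^{-1}\mathcal M_1^{-1}$ and $\varepsilon^{-1}\mathcal M_2^{-1}$ converge in norm on $\mathcal E_1$ to $W\mapsto EWF$ and $W\mapsto FWE$. Thus $\varepsilon^{-1}\mathcal L\to\mathcal N$ on $\mathcal E_1$. For small $\varepsilon$, this gives (1) with $\lambda_0=\varepsilon\rho$. It also shows that the norms in (2) are $O(\varepsilon)$.

On each diagonal block, one of the $\mathcal M_j$ tends to $W\mapsto E^{-1}W+WE^{-1}$. The other is $\varepsilon^{-1}$ times a fixed invertible map. So $\mathcal L$ tends there to the inverse of $W\mapsto E^{-1}W+WE^{-1}$, whose spectrum is a compact subset of $(0,\infty)$. By upper semicontinuity of the spectrum, (3) holds for small $\varepsilon$ with a $\theta$ independent of $\varepsilon$. Decreasing $\varepsilon$ gives (2). ∎

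**Corollary 3.4.** *There are an interval $[a,b]\subset(0,\infty)$ with $a<\lambda_0<b$, an analytic map $v:[a,b]\to\mathcal E_1$, and a bounded linear functional $\ell$ on $\mathcal E_1$, such that*
$$\mathcal Lv(\lambda)=i\lambda\,v(\lambda),\qquad \ell(v(\lambda))=1.$$

*Proof.* Let $\mathcal R$ be a right inverse of $\mathcal U=\mathcal L-i\lambda_0$, and let $0\ne v_0\in\ker\mathcal U$. For small $z=i(\lambda-\lambda_0)$ put $v(\lambda)=(\mathrm{id}-z\mathcal R)^{-1}v_0$. Then $v=v_0+z\mathcal Rv$, so $\mathcal Uv=zv$ and $(\mathrm{id}-\mathcal R\mathcal U)v=v_0$. Take $\ell=\ell_0\circ(\mathrm{id}-\mathcal R\mathcal U)$, where $\ell_0$ is a bounded functional with $\ell_0(v_0)=1$. ∎

**Remark 3.5.** The map $\mathcal L$ on $L^\infty$ is the Banach adjoint of $\mathcal L$ on $L^1$. So $i\lambda_0$ belongs to the spectrum on $L^1$, while the spectrum on $L^2$ lies in $[c,K]$. The inclusion [13, (3.5)] thus fails for the derivative at the mean itself.

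## 4. Universality of the Wasserstein flow

**Definition 4.1.** A *compact flow* is a continuous action $(\sigma_t)_{t\in\mathbb R}$ on a compact metric space $M$. Its *rescalings* are the flows $(\sigma_{\kappa t})$ with $\kappa>0$. An *embedding* into the Wasserstein flow is a norm-continuous injection $\Theta:M\to\mathbb P$ with $\phi_t\circ\Theta=\Theta\circ\sigma_t$ for $t\ge0$. The flow is *admissible* if it has at most one rest point and the minimal periods of its nonconstant periodic orbits are bounded away from zero.

Every compact flow without rest points is admissible. Indeed, a limit of periodic points whose periods tend to zero is a rest point.

The following proposition holds for arbitrary data and requires no hyperbolicity.

**Proposition 4.2.** *Let $\Phi(\Omega)=0$ and $\mathcal L=D\Phi(\Omega)$. Let $(M,\sigma)$ be a compact flow, and let $h:M\to S^4$ be a continuous injection with $h(\sigma_tx)=e^{-t\mathcal L}h(x)$. Then there is $C>0$ such that, for all small $\eta>0$, some embedding $\Theta$ satisfies*
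$$\|\Theta(x)-\Omega-\eta h(x)\|_2\le C\eta^2\qquad(x\in M).\tag{4.1}$$

*Proof.* Choose $\mathbb T$ with $\Omega$ in its interior. For small $\eta$, the operators $V(x)=\Omega+\eta h(x)$ lie in $\mathbb T$. Along $t\mapsto V(\sigma_tx)$ we have
$$V'+\Phi(V)=\Phi(\Omega+\eta h)-\eta\mathcal Lh.$$
Lemmas 2.2(3) and 2.3(2) therefore give
$$\|\phi_t(V(x))-V(\sigma_tx)\|_2\le C\eta^2\qquad(t\ge0,\ x\in M),\tag{4.2}$$
with $C=Kc^{-1}\max_M\|h\|_4^2$.

Define $\Theta_t(x)=\phi_t(V(\sigma_{-t}x))$. By (4.2) and Corollary 2.4,
$$\|\Theta_{t+s}(x)-\Theta_t(x)\|_2\le e^{-ct}C\eta^2\qquad(s,t\ge0).$$
Hence $\Theta_t$ converges uniformly to a norm-continuous map $\Theta$. The case $t=0$ of this estimate gives (4.1). Letting $t\to\infty$ in $\phi_s\circ\Theta_t=\Theta_{t+s}\circ\sigma_s$ gives $\phi_s\circ\Theta=\Theta\circ\sigma_s$.

Suppose that $\Theta(x)=\Theta(y)$. Since $\phi_t$ is injective, $\Theta(\sigma_{-t}x)=\Theta(\sigma_{-t}y)$ for all $t\ge0$. By (4.1),
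$$\|h(\sigma_{-t}x)-h(\sigma_{-t}y)\|_2\le2C\eta.$$
Apply $e^{-t\mathcal L}$, which has norm at most $e^{-ct}$ on $L^2$, and let $t\to\infty$. We obtain $h(x)=h(y)$, and so $x=y$. ∎

The next lemma is a variant of the band-limited embeddings in [9, 12].

**Lemma 4.3.** *Let $0<a<b$, and let $\chi$ be a smooth function that is positive on $(a,b)$ and zero elsewhere. Put $k(s)=\int\chi(\lambda)e^{-i\lambda s}d\lambda$. Let $(M,\sigma)$ be an admissible flow whose minimal periods exceed $4\pi/(b-a)$. Then the functions*
$$x\longmapsto\int_{\mathbb R}f(\sigma_{-s}x)\,k(s)\,ds,\qquad f\in C(M),$$
*separate the points of $M$.*

*Proof.* Let $\nu_x$ be the image of the complex measure $k(s)\,ds$ under $s\mapsto\sigma_{-s}x$. We must show that $x\mapsto\nu_x$ is injective. The measure $\nu_x$ is concentrated on the orbit of $x$, which is a Borel set. Note that $\int e^{i\lambda s}k(s)\,ds=2\pi\chi(\lambda)$.

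If $x$ is the rest point, then $\nu_x=0$, because $\chi(0)=0$. We show that for every other $x$, the measure $\nu_x$ is nonzero and differs from $\nu_y$ for all $y\ne x$ on the same orbit. Since distinct orbits are disjoint, this suffices. Write $y=\sigma_{-r}x$.

Suppose that $x$ is not periodic. The orbit map is then a continuous injection of $\mathbb R$, so it sends Borel sets to Borel sets. Hence $\nu_x\ne0$, and $\nu_x=\nu_y$ implies $k(\cdot-r)=k$. As $k$ is integrable and nonzero, $r=0$.

Suppose that $x$ has minimal period $\tau$. For $j\in\mathbb Z$, define $g_j$ on the orbit by $g_j(\sigma_{-s}x)=e^{2\pi ijs/\tau}$. Then
$$\int g_j\,d\nu_x=2\pi\chi(2\pi j/\tau),\qquad\int g_j\,d\nu_y=e^{2\pi ijr/\tau}\int g_j\,d\nu_x.$$
By the assumption on $\tau$, the first integral is nonzero for two consecutive integers $j$. So $\nu_x\ne0$, and $\nu_x=\nu_y$ forces $r\in\tau\mathbb Z$. ∎

**Theorem 4.4 (Universality).** *Let $2<p<\infty$ and $0<w<1$. There are $A,B\in\mathbb P$ on a separable Hilbert space, and $\tau_0>0$, such that the Wasserstein flow of $A,B$ with weights $(1-w,w)$ has the following properties.*

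1. *A compact flow has a rescaling that embeds into it if and only if the compact flow is admissible.*
2. *An admissible flow whose minimal periods exceed $\tau_0$ embeds without rescaling. For every $\delta>0$, the embedding can be chosen so that $\|\Theta(x)-A\diamond_wB\|_p\le\delta$ for all $x$.*

*Proof.* We may assume $p\le4$. Let $A$ and $B$ be the direct sums of countably many copies of the operators $A_1$ and $A_2$ of Theorem 3.3. Their mean is the direct sum of copies of $\Omega$. The derivative at the mean acts on direct sums by applying $\mathcal L$ to each summand. Take $a,b,v,\ell$ from Corollary 3.4 and $\chi,k$ from Lemma 4.3, and set $\tau_0=4\pi/(b-a)$.

We prove (2). The function
$$u(s)=\int\chi(\lambda)e^{-i\lambda s}v(\lambda)\,d\lambda\in\mathcal E_1$$
decays rapidly in $L^p$, by integration by parts. It satisfies $e^{-t\mathcal L}u(s)=u(s+t)$ and $\ell(u(s))=k(s)$.

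Let $(f_n)_{n\ge1}$ be dense in the unit ball of $C(M)$, and define
$$h_n(x)=\int f_n(\sigma_{-s}x)\,u(s)\,ds,\qquad h(x)=\bigoplus_n2^{-n}\big(h_n(x)+h_n(x)^*\big).$$
Then $h$ is a continuous map from $M$ into $S^p\subset S^4$. A change of variable gives $h_n(\sigma_tx)=e^{-t\mathcal L}h_n(x)$, so $h$ intertwines $\sigma$ with the linearized flow.

The operator $h(x)$ determines each $h_n(x)$, as a multiple of an upper right block. It therefore determines all the numbers
$$\ell(h_n(x))=\int f_n(\sigma_{-s}x)k(s)\,ds.$$
By Lemma 4.3, $h$ is injective. Proposition 4.2 now gives an embedding with
$$\|\Theta(x)-A\diamond_wB\|_p\le\eta\max_M\|h\|_p+C\eta^2.$$
This proves (2). It also proves sufficiency in (1), since a slow rescaling makes all periods exceed $\tau_0$.

Conversely, suppose that a compact flow embeds. By Lemma 2.5 it has at most one rest point. Its image lies in an order interval $\mathbb T$, on which $\Phi$ is $K$-Lipschitz. We use the standard period bound (compare [14]). Let $X(t)$ be a nonconstant $\tau$-periodic solution in $\mathbb T$, and put $\mu=\max\|X'\|>0$. Since $X'$ has mean zero,
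$$\|X'(t)\|\le\max_s\|X'(t)-X'(s)\|\le K\max_s\|X(t)-X(s)\|\le K\mu\tau.$$
Thus $\tau\ge1/K$, and the flow is admissible. ∎

By Corollary 2.4, no flow with more than one point embeds in a bounded subset of $A\diamond_wB+S^2$. By Theorem 2.6, $A$ and $B$ cannot commute. Repeating $B$ extends Theorem 4.4 to every $m\ge2$ and all weights.

**Corollary 4.5.** *For this pair and any $\tau>\tau_0$, every homeomorphism of a compact metric space is conjugate to the restriction of $\phi_\tau$ to a compact invariant set. Every neighbourhood of $A\diamond_wB$ contains periodic orbits of each minimal period greater than $\tau_0$, and compact invariant sets of infinite topological entropy.*

*Proof.* Apply Theorem 4.4(2) to the suspension of the homeomorphism with constant roof $\tau$. For the second statement, take a one-point space and the shift on $[0,1]^{\mathbb Z}$. ∎

The embedded systems also govern typical orbits. In the strong operator topology, $\mathbb T$ is a Polish space, and $A\#X^{-1}$ is jointly continuous on $\mathbb T^2$. The Euler approximations converge in norm, uniformly in the data and the starting point. Hence $\phi_t(X)$ is jointly strongly continuous in $X,A_1,\dots,A_m\in\mathbb T$.

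**Theorem 4.6.** *Let $\mathcal A=\bigcap_{t\ge0}\phi_t(\mathbb T)$. For every $X$ in a strongly dense $G_\delta$ subset of $\mathbb T$, each point of $\mathcal A$ is a strong cluster point of $\phi_t(X)$ as $t\to\infty$.*

*In particular, take the pair of Theorem 4.4 and an interval $\mathbb T$ with $A\diamond_wB$ in its interior. Then a generic orbit does not converge weakly, and it accumulates on a rescaled copy of every admissible flow.*

*Proof.* Let $U$ be a strongly open subset of $\mathbb T$ containing a point $Z\in\mathcal A$. By Baire's theorem and second countability, it suffices to show that the open set $\bigcup_{t\ge n}\phi_t^{-1}(U)$ is dense for every $n$.

Let $O$ be a strong neighbourhood of a point $X_0$. There is a finite rank projection $P$ such that $PX_0P+P^\perp YP^\perp\in O$ for all $Y\in\mathbb T$. Write $Z=\phi_t(Y_t)$ with $Y_t\in\mathbb T$, and put
$$X_t=PX_0P+P^\perp Y_tP^\perp\in O.$$
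The difference $X_t-Y_t$ has norm at most $\beta$ and rank at most $2\operatorname{rank}P$. By Corollary 2.4, $\|\phi_t(X_t)-Z\|_2\to0$. So $\phi_t(X_t)\in U$ for large $t$.

For the last statement, note that every flow embedded in $\mathbb T$ lies in $\mathcal A$. ∎

**Corollary 4.7.** *There are $0<\alpha<\beta$ and $\delta>0$ with the following property. For every $t>0$ there are matrices $A',B',X'\in[\alpha I,\beta I]$ whose flow $\phi'$ satisfies $\|\phi'_t(X')-A'\diamond_wB'\|\ge\delta$.*

*Proof.* Take the pair of Theorem 4.4, a point $Z$ on a nonconstant periodic orbit, and an interval $\mathbb T$ containing the orbit and the pair. Put $\delta=\frac12\|Z-A\diamond_wB\|$, and write $Z=\phi_t(X)$ with $X$ on the orbit.

Replace each $Y\in\{A,B,X\}$ by $PYP+\alpha P^\perp$, where the finite rank projection $P$ increases to $I$. By (1.1) and strong continuity, the difference between the new solution at time $t$ and the new mean tends strongly to $Z-A\diamond_wB$. Its norm is therefore eventually at least $\delta$. It vanishes on the range of $P^\perp$, so we may restrict to the range of $P$. ∎

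## 5. The no-dice iteration and the strong law of large numbers

Let $w_1=w_2=\frac12$, and let $A_1,A_2,\Omega$ be as in Theorem 3.3. Choose $\mathbb T=[\alpha I,\beta I]$ so that these three operators lie in $[2\alpha I,\frac\beta2I]$. Fix $N_0\ge\max\{K,1/(2\alpha)\}$.

Given $Y_n\in\{A_1,A_2\}$, $N\ge N_0$ and $X\in\mathbb T$, define $s_n=s_n(X)\in\mathbb T$ by
$$s_N=X,\qquad s_n=s_{n-1}-\frac1n\Psi_{Y_n}(s_{n-1})\quad(n>N).\tag{5.1}$$
This is the resolvent iteration of [13, Sections 4 and 5], with the permitted error term equal to zero.

Write $\Psi_{Y_n}=\Phi+\xi_n\Xi$, where $\Xi=\frac12(\Psi_{A_1}-\Psi_{A_2})$ and $\xi_n=\pm1$. Call $(Y_n)$ *balanced* if the series $r_n=\sum_{k>n}\xi_k/k$ converges and $r_n=O(n^{-1/3})$.

The alternating sequence is balanced. A sequence of independent fair choices is balanced almost surely: the series $\sum_k\xi_kk^{-2/3}$ converges almost surely, and summation by parts gives the bound.

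For a balanced sequence, put $y_n=s_n-r_n\Xi(s_n)$. Since $r_{n-1}=r_n+\xi_n/n$, we have
$$\begin{aligned}y_n-y_{n-1}&=-\frac1n\Phi(s_{n-1})+r_n\big(\Xi(s_{n-1})-\Xi(s_n)\big)\\&=-\frac1n\Phi(s_{n-1})+O(n^{-4/3}).\end{aligned}\tag{5.2}$$
If $s_n$ converges in norm, then $\sum_n\Phi(s_{n-1})/n$ converges. The limit of $s_n$ is then a zero of $\Phi$, and so equals $\Omega$.

**Lemma 5.1.** *Let $(Y_n)$ be balanced, $N\ge N_0$ and $0<\delta\le\alpha$. There is a self-adjoint $X$ with $\|X-\Omega\|_p\le\delta$ such that $s_n(X)$ does not converge to $\Omega$ in norm.*

*Proof.* Let $s_n=s_n(\Omega)$. These operators are block diagonal, and they lie in $[2\alpha I,\frac\beta2I]$ by Lemma 2.3(1). We may assume that $s_n\to\Omega$, since otherwise $X=\Omega$ will do.

*Step 1: the rate of convergence.* By Theorem 3.3(3),
$$|Z|=\sup_{t\ge0}e^{3\theta t}\|e^{-t\mathcal L}Z\|$$
is an equivalent norm on $\mathcal E_0$. In this norm, $e^{-\mathcal L/n}$ has norm at most $e^{-3\theta/n}$. By (5.2), the differences $d_n=y_n-\Omega$ satisfy
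$$d_n=e^{-\mathcal L/n}d_{n-1}+O(|d_{n-1}|^2/n)+O(n^{-4/3}).$$
As $d_n\to0$, for large $n$ we get $|d_n|\le(1-2\theta/n)|d_{n-1}|+O(n^{-4/3})$. Hence
$$n^\theta|d_n|\le(n-1)^\theta|d_{n-1}|+O(n^{\theta-4/3}).$$
Since $\theta<1/3$, it follows that $\|s_n-\Omega\|=O(n^{-\theta})$.

*Step 2: a bounded solution of the linearized recursion.* On $\mathcal E_1$, let
$$\mathcal L_n=D\Psi_{Y_n}(s_{n-1}),\qquad\mathcal U_n=\mathrm{id}-\mathcal L_n/n,\qquad\mathcal B=D\Xi(\Omega).$$
Each $\mathcal U_n$ is invertible, because $n>K$. By Step 1 and Lemma 2.2(2),
$$\mathcal L_n=\mathcal L+\xi_n\mathcal B+O(n^{-\theta}).$$
By Theorem 3.3(2), $\|\mathcal U_n^{-1}\|\le1+2\theta/(3n)$ for large $n$.

Let $0\ne v_0\in\mathcal E_1$ satisfy $\mathcal Lv_0=i\lambda_0v_0$. Put $z_n=n^{-i\lambda_0}$ and $G_n=z_n(v_0+r_n\mathcal Bv_0)$. In $L^p$ we have
$$\begin{aligned}G_n-G_{n-1}&=-\frac{z_{n-1}}n(i\lambda_0v_0+\xi_n\mathcal Bv_0)+O(n^{-4/3}),\\ \frac1n\mathcal L_nG_{n-1}&=\frac{z_{n-1}}n(i\lambda_0v_0+\xi_n\mathcal Bv_0)+O(n^{-1-\theta}).\end{aligned}$$
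So $R_n:=G_n-\mathcal U_nG_{n-1}=O(n^{-1-\theta})$. As in Levinson's method of asymptotic integration, define
$$H_n=G_n+\sum_{k>n}\mathcal U_{n+1}^{-1}\cdots\mathcal U_k^{-1}R_k\qquad(n\ge N).$$
The $k$th term has norm $O((k/n)^{2\theta/3}k^{-1-\theta})$, so the sum is $O(n^{-\theta})$. By construction $H_n=\mathcal U_nH_{n-1}$.

The self-adjoint operators $\widehat H_n=H_n+H_n^*$ therefore solve the linearization of (5.1) along $(s_n)$. They are bounded in $S^p\subset S^4$, and $\|\widehat H_n\|\to\|v_0\|$.

*Step 3: the nonlinear correction.* For small $\eta>0$, all the operators $V_n=s_n+\eta\widehat H_n$ lie in $\mathbb T$, and $\|V_N-\Omega\|_p\le\delta$. Let $\tilde s_n=s_n(V_N)$.

By Lemma 2.2(3), the $n$th step of (5.1) sends $V_{n-1}$ to within $C\eta^2/n$ of $V_n$ in $L^2$, with $C$ independent of $n$ and $\eta$. By Lemma 2.2(1) and (2), this step contracts Hilbert–Schmidt distances by the factor $1-c/n$. Thus
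$$\|\tilde s_n-V_n\|_2\le(1-c/n)\|\tilde s_{n-1}-V_{n-1}\|_2+C\eta^2/n.$$
By induction, $\|\tilde s_n-V_n\|_2\le C\eta^2/c$ for all $n$. Consequently,
$$\liminf_n\|\tilde s_n-\Omega\|\ge\eta\|v_0\|-C\eta^2/c,$$
which is positive for small $\eta$. ∎

One starting point can serve all balanced sequences at once.

**Theorem 5.2.** *Let $A,B$ be the pair constructed in Theorem 4.4 for $w=\frac12$, and let $0<\delta\le\alpha$. There is $X_*\in\mathbb T$, with $\|X_*-A\diamond_{1/2}B\|\le\delta$, such that the following hold for every $N\ge N_0$, when the iteration (5.1) is run with $Y_n\in\{A,B\}$ and $s_N=X_*$.*

1. *If $Y_n$ alternates between $A$ and $B$, then $s_n$ does not converge in norm.*
2. *If the $Y_n$ are independent with law $\frac12(\delta_A+\delta_B)$, then $s_n$ converges in norm with probability zero.*

*Proof.* The set $\{X=X^*:\|X-\Omega\|_p\le\delta\}$ of operators on $\mathcal H_2$ is separable. Choose a dense sequence $(X_j)$ in it, and put $X_*=\bigoplus_jX_j$. Then $s_n(X_*)=\bigoplus_js_n(X_j)$.

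Suppose that this converges in norm for a balanced sequence. By (5.2), each summand tends to $\Omega$, and the convergence is uniform in $j$. Each map $X\mapsto s_n(X)$ is continuous. Hence $s_n(X)\to\Omega$ for every self-adjoint $X$ with $\|X-\Omega\|_p\le\delta$. This contradicts Lemma 5.1. ∎

**Remark 5.3.** Theorem 5.2 contradicts [13, Theorems 4.18 and 5.3], which assert convergence from every starting point in a metric equivalent to the norm. Likewise, the periodic orbits of Corollary 4.5 rule out the exponential contraction claimed in [13], in every metric. What does hold for all data is the Hilbert–Schmidt contraction of Corollary 2.4.
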